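# A Short Proof of Unique Solvability in Vector-Valued Multi-Bang Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Tameling proved that the primal-dual optimality system of a relaxed multi-bang control problem for planar linearised elasticity has exactly one solution. We prove this theorem, including the pointwise description of the control, for every bounded, injective, linear control-to-state operator with values in a Hilbert space. The unknowns of the proof are the proportions in which the control states are mixed. In these unknowns the nonsmooth penalty becomes linear, and the parallelogram law and one comparison give the solution. No maximal monotone operators, weak topology, subdifferential calculus or measurable selection theorems are used. Stability for the elasticity problem and convergence of the Moreau-Yosida regularization follow by short calculations.

## 1. Introduction

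A bang-bang control switches between two values, and a multi-bang control switches between finitely many. The set of such controls is not convex, so one usually relaxes the problem and then asks where the relaxed control takes the prescribed values. Clason and Kunisch [3] developed this approach for scalar controls of elliptic equations.

Tameling [9] carried it over to vector-valued controls. She considered the eight control states $(\pm1,\pm1)$, $(\pm2,\pm2)$ and the relaxed problem

$$
\min_{u,y}\ \frac\alpha2\|y-z\|_{L^2}^2+\int_\Omega\max(|u|_\infty,1)\,dx
\qquad\text{s.t. } Ay=u,\quad |u|_\infty\le2, \tag{1.1}
$$

where $\alpha>0$, $z\in L^2(\Omega,\mathbb R^2)$, and $A$ is the invertible operator of linearised elasticity on a bounded planar domain $\Omega$. Her main result [9, Theorem 6.2] is that the primal-dual optimality system of (1.1) has a unique solution. The proof uses the theorems of Minty and Rockafellar-Veselý and the sum and composition rules for maximal monotone operators.

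The simplest later proof that we know is due to Clason, Tameling and Wirth; see Propositions 2.1 and 2.2 and formulas (2.3) and (4.2) in [4], and also [5]. They find a minimizer by weak compactness and the weak lower semi-continuity of convex integral functionals. A first variation and the Fenchel-Young lemma then give an abstract inclusion. To turn it into the pointwise system, they quote the theorems on conjugates and subdifferentials of integral functionals and the maximum rule for subdifferentials. Uniqueness follows from strict convexity.

Our aim is a proof that is short even though it quotes none of these results. We still minimize and take a first variation, but we do so in the mixing proportions of the control states. This has three effects.

* The cost is a continuous convex quadratic function. A suitable minimizing sequence converges in norm by the parallelogram law.
* The first variation is linear in the proportions. Testing it once, with a best control state at each point, gives the pointwise system directly.
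* Existence is obtained for the pointwise system and uniqueness for the abstract one. Thus we need only the easy implication from the former to the latter. The converse, for which [9] and [4] use the theory of integral functionals and a subdifferential formula, is never required.

The theorem is not new, and the individual devices are classical. Mixing proportions are the relaxed controls of Warga [10], known in integer optimal control as outer convexification [8]. Manns [6] uses them to define multi-bang penalties, but minimizes over the control and recovers the proportions by measurable selection. The parallelogram argument is the standard one for nested convex sets in a Hilbert space, see e.g. [7]. The uniqueness argument is the monotonicity argument of [9]. Our contribution is to combine these into a proof that bypasses the convex analysis above. We do not treat the nonlinear state equations allowed in [4].

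Section 2 fixes the state equation and Section 3 recalls two definitions. The whole proof of the main theorem consists of Lemma 4.1 and Theorem 4.2. The rest of Section 4 deals with stability and structure, and Section 5 with the regularized system.

## 2. Linearised Elasticity Equation

Let $\Omega\subset\mathbb R^2$ be open and bounded, and put $H=L^2(\Omega,\mathbb R^2)$. In the elasticity problem, $V$ is the space of fields in $H^1(\Omega,\mathbb R^2)$ that vanish on $\Gamma_0\subset\partial\Omega$, and $A\colon V\to V^*$ is given by

$$
\langle Ay,v\rangle=\int_\Omega 2\mu\,\epsilon(y):\epsilon(v)+\lambda\operatorname{div}y\operatorname{div}v\,dx,
\qquad \epsilon(y)=\tfrac12(\nabla y+\nabla y^T).
$$

The optimality system contains $A^{-1}$, so its statement presupposes that the state equation is well posed. This is classical [1, Chapter VI]. If $\Omega$ is a connected Lipschitz domain, $\Gamma_0$ has positive length, $\mu>0$ and $\lambda\ge0$, then Korn's inequality gives $\kappa>0$ with

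$$
\langle Ay,y\rangle\ge\kappa\|y\|_V^2\qquad\text{for all }y\in V, \tag{2.1}
$$

and $A$ is an isomorphism by the Lax-Milgram lemma.

Hence $S=A^{-1}$ is bounded from $H$ to $V\subset H$. It is injective, because $Su=0$ means that $u$ is orthogonal to the dense subspace $V$ of $H$. As an operator on $H$ it satisfies $S^*=A^{-*}=S$, since $A$ is symmetric.

For the main theorem we need only the following.

**Assumption 2.1.** $Y$ is a real Hilbert space, $S\colon H\to Y$ is linear, bounded and injective, $z\in Y$, and $\alpha>0$.

We call $Y=H$, $S=A^{-1}$ the *elasticity case*. Norms and inner products without a subscript are those of $Y$ or of the relevant $L^2$ space.

## 3. Convex Analysis

**Definition 3.1.** The Fenchel conjugate of $\mathcal G\colon H\to(-\infty,\infty]$ is

$$
\mathcal G^*(p)=\sup_{u\in H}\ \langle p,u\rangle-\mathcal G(u).
$$

Our $\mathcal G$ will be bounded below, and finite exactly on a nonempty bounded set. Therefore $\mathcal G^*$ is real-valued.

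**Definition 3.2.** We write $u\in\partial\mathcal G^*(p)$ if $\mathcal G^*(p')\ge\mathcal G^*(p)+\langle p'-p,u\rangle$ for all $p'\in H$.

Adding two such inequalities gives

$$
\langle p-p',u-u'\rangle\ge0\qquad\text{for } u\in\partial\mathcal G^*(p),\ u'\in\partial\mathcal G^*(p'). \tag{3.1}
$$

## 4. Multi-Bang Control Problem

Let $u_1,\dots,u_8$ be the control states. They are the vectors $ts$ with $t\in\{1,2\}$ and $s\in\{-1,1\}^2$. Set

$$
g(v)=\begin{cases}\max(|v|_\infty,1)&\text{if }|v|_\infty\le2,\\ \infty&\text{otherwise,}\end{cases}
\qquad c_i=g(u_i).
$$

Problem (1.1) asks for the minimum over $H$ of $\mathcal F+\mathcal G$, where

$$
\mathcal F(u)=\frac\alpha2\|Su-z\|^2,\qquad \mathcal G(u)=\int_\Omega g(u(x))\,dx .
$$

### 4.1. Optimality System

The primal-dual optimality system [9, (6.14)] is

$$
p=\alpha S^*(z-Su),\qquad u\in\partial\mathcal G^*(p). \tag{4.1}
$$

To state its pointwise form, define for $q\in\mathbb R^2$

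$$
\ell_i(q)=q\cdot u_i-c_i,\qquad \ell(q)=\max_i\ell_i(q),\qquad
M(q)=\operatorname{co}\{u_i:\ell_i(q)=\ell(q)\},
$$

where $\operatorname{co}$ is the convex hull. The pointwise system is

$$
p=\alpha S^*(z-Su),\qquad u(x)\in M(p(x))\ \text{ for almost every }x\in\Omega. \tag{4.2}
$$

The map $M$ is the case distinction [9, (6.15)] written in one formula. Indeed, for $u_i=ts$ we have $\ell_i(q)=t(s\cdot q-1)$. This is maximal exactly when $s_1q_1\ge0$, $s_2q_2\ge0$, and $t$ attains the maximum in

$$
\ell(q)=\max_{t\in\{1,2\}}t(|q|_1-1).
$$

The axes and the square $|q|_1=1$ therefore cut the plane into eight open regions $Q_i$ on which $M(q)=\{u_i\}$. On an edge or at a vertex, $M(q)$ is the convex hull of the states of the adjacent regions.

**Lemma 4.1.** *Let $u,p\in H$ satisfy $u(x)\in M(p(x))$ almost everywhere. Then $u$ maximizes $\langle p,\cdot\rangle-\mathcal G$, and $u\in\partial\mathcal G^*(p)$.*

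*Proof.* If $t=g(v)$ is finite, then $|v|_\infty\le t$ and $1\le t\le2$, so

$$
q\cdot v-g(v)\le t(|q|_1-1)\le\ell(q).
$$

The left side is concave in $v$ and equals $\ell_i(q)$ at $u_i$. It therefore attains its maximum $\ell(q)$ at every $v\in M(q)$. Taking $q=p(x)$ and integrating proves the first claim. Consequently, for all $p'\in H$,

$$
\mathcal G^*(p')\ge\langle p',u\rangle-\mathcal G(u)=\mathcal G^*(p)+\langle p'-p,u\rangle. \qquad\square
$$

### 4.2. Existence and Stability of the Solution

In the elasticity case, the next theorem is [9, Theorem 6.2] together with the pointwise description [9, (6.17)].

**Theorem 4.2.** *Under Assumption 2.1, system (4.1) has exactly one solution $(\bar u,\bar p)\in H\times H$. This pair is also the unique solution of (4.2).*

*Proof.* Consider the set of mixing proportions

$$
K=\Big\{w\in L^2(\Omega,\mathbb R^8): w_i\ge0,\ \sum_iw_i=1\ \text{almost everywhere}\Big\}.
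$$

It is nonempty, closed and convex, and $\|w\|^2\le|\Omega|$ on $K$. For $w\in K$ put

$$
u_w=\sum_iw_iu_i,\qquad J(w)=\frac\alpha2\|Su_w-z\|^2+\int_\Omega\sum_ic_iw_i\,dx .
$$

The function $J$ is continuous, convex and bounded below on $K$.

*Step 1: $J$ has a minimizer.* The sets $K_n=\{w\in K:J(w)\le\inf_KJ+1/n\}$ are nonempty, convex and decreasing. So the numbers $\rho_n=\inf_{K_n}\|w\|^2$ increase to a finite limit $\rho$. Choose $w^n\in K_n$ with $\|w^n\|^2\le\rho+1/n$. For $k\ge n$ the midpoint of $w^k$ and $w^n$ lies in $K_n$, and hence

$$
\|w^k-w^n\|^2=2\|w^k\|^2+2\|w^n\|^2-4\Big\|\frac{w^k+w^n}2\Big\|^2\le4\Big(\rho-\rho_n+\frac1n\Big).
$$

Thus $(w^n)$ is a Cauchy sequence. Its limit $\bar w\in K$ minimizes $J$ by continuity.

*Step 2: existence.* Put $\bar u=u_{\bar w}$ and $\bar p=\alpha S^*(z-S\bar u)$. For $w\in K$ and $0<\tau\le1$, expanding the square gives

$$
0\le\frac{J(\bar w+\tau(w-\bar w))-J(\bar w)}\tau
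=\int_\Omega\sum_i(\bar w_i-w_i)\,\ell_i(\bar p)\,dx+\frac{\alpha\tau}2\|S(u_w-\bar u)\|^2 .
$$

Let $w(x)$ put weight one on the first index $i$ with $\ell_i(\bar p(x))=\ell(\bar p(x))$. This $w$ is measurable, since it is defined by finitely many comparisons of measurable functions. Letting $\tau\to0$, we obtain

$$
\int_\Omega\sum_i\bar w_i\,\big(\ell(\bar p)-\ell_i(\bar p)\big)\,dx\le0 .
$$

Every summand is nonnegative, so every summand vanishes almost everywhere. Hence, for almost every $x$, only indices with $\ell_i(\bar p(x))=\ell(\bar p(x))$ have positive weight $\bar w_i(x)$. This gives $\bar u(x)\in M(\bar p(x))$. So $(\bar u,\bar p)$ solves (4.2), and by Lemma 4.1 it solves (4.1).

*Step 3: uniqueness.* If $(u,p)$ solves (4.1), then (3.1) yields

$$
0\le\langle p-\bar p,u-\bar u\rangle=-\alpha\|S(u-\bar u)\|^2 .
$$

Since $S$ is injective, $u=\bar u$, and then $p=\bar p$. By Lemma 4.1 this also covers every solution of (4.2). $\square$

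**Remark 4.3.** The proof applies to any states $u_1,\dots,u_d\in\mathbb R^m$ with costs $c_i\in\mathbb R$, as in [4, 6]. Let $g(v)$ be the minimum of $\sum_iw_ic_i$ over all convex combinations $v=\sum_iw_iu_i$, and $g(v)=\infty$ if there is none. This function is convex and has compact sublevel sets, and $g(u_i)\le c_i$. For a minimizing combination, $q\cdot v-g(v)=\sum_iw_i\ell_i(q)\le\ell(q)$. These facts give Lemma 4.1, and the proof of Theorem 4.2 is unchanged with $d$ in place of $8$.

We return to the eight states. Applying Step 3 to two different targets gives continuous dependence on the target, cf. [9, Theorem 6.3].

**Theorem 4.4.** *In the elasticity case, let $(u,p)$ and $(u',p')$ be the solutions for the targets $z$ and $z'$, and put $y=Su$, $y'=Su'$. With a constant $C$ independent of the targets, the following statements hold.*

*a) $\|y-y'\|+\|p-p'\|_V\le C\|z-z'\|$.*

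*b) $\|y-y'\|_V+\|u-u'\|_{V^*}\le C\|z-z'\|^{1/2}$.*

*c) Suppose in addition that $S\colon H\to L^\infty(\Omega,\mathbb R^2)$ is bounded, as it is under $H^2$ regularity. Let $W\subset\bigcup_iQ_i$ be compact. For all $z'$ in a neighbourhood of $z$, we have $u'=u$ almost everywhere on $\{x:p(x)\in W\}$.*

*Proof.* a) Put $r=(z-z')-(y-y')$, so that $p-p'=\alpha Sr$. By (3.1), $\langle r,y-y'\rangle\ge0$. Therefore

$$
\|y-y'\|^2+\|r\|^2\le\|z-z'\|^2 .
$$

The claim follows because $S\colon H\to V$ is bounded.

b) Both controls take values in $[-2,2]^2$. With (2.1) we get

$$
\kappa\|y-y'\|_V^2\le\langle u-u',y-y'\rangle\le\sqrt{32|\Omega|}\,\|z-z'\| .
$$

The bound for the controls follows from $u-u'=A(y-y')$.

c) The sets $Q_i$ are open and disjoint, so each $W\cap Q_i$ is compact. There is thus a $\delta>0$ such that $Q_i$ contains the $\delta$-neighbourhood of $W\cap Q_i$ for every $i$. For $z'$ near $z$ we have $\|p-p'\|_{L^\infty}=\alpha\|Sr\|_{L^\infty}<\delta$. At almost every $x$ with $p(x)\in W\cap Q_i$, it follows that $p'(x)\in Q_i$ and hence $u'(x)=u_i=u(x)$. $\square$

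### 4.3. Structure of the Solution

**Corollary 4.5.** *Under Assumption 2.1, $\bar u$ is the unique minimizer of $\mathcal F+\mathcal G$. If $\bar p(x)\in\bigcup_iQ_i$ almost everywhere, then $\bar u$ takes only the values $u_1,\dots,u_8$, and among all such controls it is the unique minimizer of $3\alpha\|Su-z\|^2+\|u\|^2$.*

*Proof.* Lemma 4.1 gives $\mathcal G(u)\ge\mathcal G(\bar u)+\langle\bar p,u-\bar u\rangle$. Adding the identity

$$
\mathcal F(u)=\mathcal F(\bar u)-\langle\bar p,u-\bar u\rangle+\frac\alpha2\|S(u-\bar u)\|^2
$$

proves the first claim. For the second, recall that $M(q)=\{u_i\}$ on $Q_i$. Moreover $|u_i|_2^2=6c_i-4$, so on multi-bang controls the stated functional equals $6(\mathcal F+\mathcal G)-4|\Omega|$. $\square$

The last problem is the unrelaxed problem [9, (6.1)] with tracking weight $6\alpha$.

## 5. Moreau-Yosida Regularization

For $\gamma>0$, the regularized system [9, (7.10)] replaces $\partial\mathcal G^*$ by

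$$
H_\gamma=\frac1\gamma\big(\mathrm{Id}-(\mathrm{Id}+\gamma\,\partial\mathcal G^*)^{-1}\big).
$$

By the definition of the inverse relation, this system reads

$$
p_\gamma=\alpha S^*(z-Su_\gamma),\qquad u_\gamma\in\partial\mathcal G^*(p_\gamma-\gamma u_\gamma). \tag{5.1}
$$

Weak convergence as $\gamma\to0$ is [9, Theorem 7.10], and strong convergence is due to [4, Proposition 2.4]. We use the usual estimate for Tikhonov regularization; see [2] for rates in the scalar case under an additional assumption.

**Theorem 5.1.** *Under Assumption 2.1, system (5.1) has a unique solution for every $\gamma>0$, and $(u_\gamma,p_\gamma)\to(\bar u,\bar p)$ strongly in $H\times H$ as $\gamma\to0$.*

*Proof.* In the unknowns $(u_\gamma,p_\gamma-\gamma u_\gamma)$, system (5.1) is (4.1) for the operator $u\mapsto(Su,\sqrt{\gamma/\alpha}\,u)\in Y\times H$ and the target $(z,0)$. So Theorem 4.2 gives a unique solution.

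Put $e=u_\gamma-\bar u$. For any $\varphi\in Y$, inequality (3.1) gives

$$
\alpha\|Se\|^2+\gamma\|e\|^2\le-\gamma\langle\bar u,e\rangle
\le\gamma\|\varphi\|\,\|Se\|+\gamma\|\bar u-S^*\varphi\|\,\|e\| .
$$

Young's inequality, applied to both products, yields

$$
\|e\|^2\le\|\bar u-S^*\varphi\|^2+\frac\gamma{2\alpha}\|\varphi\|^2 .
$$

The range of $S^*$ is dense because $S$ is injective. Letting $\gamma\to0$ and then taking the infimum over $\varphi$ shows that $e\to0$. Finally, $p_\gamma-\bar p=-\alpha S^*Se\to0$. $\square$

## 6. Conclusion

For a bounded, injective, linear control-to-state operator, the multi-bang optimality system says that an optimal mixture uses only the best control states at each point. The parallelogram law provides such a mixture, one comparison gives the system, and injectivity makes the control unique, although the proportions need not be. The semismooth Newton method for (5.1) is a separate matter, for which we refer to [9, Section 7.2] and [4].

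## Bibliography

Statement numbers in [4] refer to the arXiv version.

[1] D. Braess, *Finite Elements: Theory, Fast Solvers, and Applications in Solid Mechanics*, 3rd ed., Cambridge University Press, 2007.

[2] C. Clason, T. B. T. Do and F. Pörner, Error estimates for the approximation of multibang control problems, *Comput. Optim. Appl.* 71 (2018). arXiv:1803.04298.

[3] C. Clason and K. Kunisch, Multi-bang control of elliptic systems, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 31 (2014), 1109–1130.

[4] C. Clason, C. Tameling and B. Wirth, Vector-valued multibang control of differential equations, *SIAM J. Control Optim.* 56 (2018). arXiv:1611.07853.

[5] C. Clason, C. Tameling and B. Wirth, Convex relaxation of discrete vector-valued optimization problems, *SIAM Review* 63 (2021). arXiv:2108.10077.

[6] P. Manns, Relaxed multibang regularization for the combinatorial integral approximation, *SIAM J. Control Optim.* 59 (2021). arXiv:2011.00205.

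[7] L. Nguyen, *B4.2 Functional Analysis II: Q1(a)(ii) – 2017*, course slides, University of Oxford, May 2020.

[8] S. Sager, H. G. Bock and M. Diehl, The integer approximation error in mixed-integer optimal control, *Math. Program.* 133 (2012), 1–23.

[9] C. M. Tameling, *Vector-Valued Multi-Bang Control for Linearised Elasticity*, Master's thesis, University of Münster, 2015.

[10] J. Warga, Relaxed variational problems, *J. Math. Anal. Appl.* 4 (1962), 111–128.
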